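# On the Convergence of the Policy Iteration to Suboptimal Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration (PI) for deterministic infinite-horizon optimal control is known to converge to the optimal value function on invariant domains where the gradients and Hessians of its iterates stay locally bounded. We show that this hypothesis cannot be replaced by uniform convergence at any rate, even if the computational domains barely shrink. We consider smooth planar problems with one control and a nondegenerate running cost. They are posed on a sublevel set on whose closure the optimal value function is smooth, and on whose boundary the drift and the control field are somewhere independent. For every such problem we construct smooth admissible initial feedbacks, arbitrarily close to the optimal one in any $C^k$ norm, for which exact PI converges uniformly, at any prescribed rate, to a continuous function that exceeds the optimal value function on an open set. More generally, among feedbacks that differ from the optimal one only in a coordinate box, a $C^k$-small perturbation can hold all later iterates arbitrarily close to the $k$-th one, and the index $k$ is sharp. For one linear-quadratic problem, a suboptimal uniform limit occurs on the whole plane, with an arbitrarily large error.

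***Key words—*** policy iteration, Hamilton–Jacobi–Bellman equation, loss of derivatives, counterexample

***MSC—*** 49L20, 49N35, 49M15, 49L12

## 1. Introduction

Optimal feedback laws are often computed by iterations that are stopped once successive value functions agree. We examine whether such agreement certifies optimality for the problem

$$
v^*(x)=\inf_{\mathbf u}\int_0^\infty \big[h(\mathbf x)+R\,\mathbf u^2\big]\,d\tau,\qquad \frac{d\mathbf x}{d\tau}=f(\mathbf x)+g(\mathbf x)\mathbf u,\quad \mathbf x(0)=x\in\mathbb R^2,
$$

with a scalar control. We call $v^*$ the optimal value function (VF) and work under the following conditions.

**Assumption 1.1.** The data $f,g,h$ are $C^\infty$, $R>0$ and $f(0)=0$. Both $h$ and its Hessian at $0$ are positive-definite. There are $c>0$ and a bounded domain $\Omega\ni0$ such that $v^*$ is $C^\infty$ near $\operatorname{cl}(\Omega)$, with $v^*<c$ in $\Omega$ and $v^*=c$ on $\partial\Omega$. The vectors $f$ and $g$ are linearly independent at some point of $\partial\Omega$.

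This covers all stabilizable planar single-input linear-quadratic problems with $g\neq0$ and positive-definite weights, as well as the Van der Pol oscillator (Section 5). The optimal feedback is $u^*=-\langle g,\nabla v^*\rangle/(2R)$, and the Hamilton–Jacobi–Bellman (HJB) equation can be written as

$$
\langle f+gu,\nabla v^*\rangle+h+Ru^2=R\,(u-u^*)^2\qquad\text{for all }u\in\mathbb R. \tag{1.1}
$$

Policy iteration (PI) alternates between solving the generalized HJB (GHJB) equation and updating the feedback:

$$
\langle f+gu_s,\nabla v_s\rangle+h+Ru_s^2=0,\quad v_s(0)=0,\qquad u_{s+1}=-\frac{\langle g,\nabla v_s\rangle}{2R}. \tag{1.2}
$$

Ehring, Azmi and Haasdonk [1] made this scheme well-posed on bounded domains. They call a pair $(u,\Omega)$ *admissible* if $0\in\Omega$, $u(0)=0$, and the closed loop leaves $\Omega$ forward-invariant, drives every point of $\Omega$ to $0$, and is locally exponentially stable. Starting from $\Omega_{-1}=\Omega$, their domain-aware PI solves (1.2) on $\Omega_{s-1}$ and sets

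$$
\Omega_s=\{x\in\Omega_{s-1}\mid v_s<c_s\},\qquad c_s=\sup\big\{c'\mid \operatorname{cl}\{x\in\Omega_{s-1}\mid v_s<c'\}\subset\Omega_{s-1}\big\}. \tag{1.3}
$$

If $u_0$ is smooth and admissible on $\Omega$, then each $u_s$ is smooth and admissible on $\Omega_{s-1}$, and its VF is the unique $C^1$ solution of the GHJB equation there [1, Theorems 2.4 and 4.3]. Let $\Omega_\infty=\bigcap_s\Omega_s$, and let $\Omega^*\subset\Omega_\infty$ be a domain that is forward-invariant under $u^*$. Then [1, Theorem 4.4] gives $v_s\to v^*$ in $C^1_{\rm loc}(\Omega^*)$, provided that

$$
\sup_s\,\max_K\big(\|\nabla v_s\|+\|\nabla^2v_s\|\big)<\infty\qquad\text{for all compact }K\subset\Omega^*. \tag{1.4}
$$

There is an analogous result on the whole space [1, Theorem 4.5]. The algorithm, however, monitors only the domains and the residuals $\|v_s-v_{s+1}\|$. This leads to two questions:

1. If the domains do not collapse and the iterates converge uniformly, perhaps very quickly, must the limit be $v^*$?
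2. How much progress can be guaranteed if $u_0$ is known only up to a small error in $C^k$?

We answer the first question negatively for every problem satisfying Assumption 1.1. For the second, we consider feedbacks that differ from $u^*$ only in a coordinate box at $\partial\Omega$. In this class the guaranteed progress is exactly that of the first $k$ iterations.

Monotonicity of the nonlinear iteration is classical [2, 3], as is its relation to Newton's method [4, 5]. Kundu and Kunisch [6] point out that the customary appeal to Dini's theorem presupposes a continuous limit. They identify the limit under hypotheses that include equicontinuity of the gradients [6, Proposition 2]. Our result shows that continuity of the limit would not repair the customary argument. Uniform convergence to $v^*$ is stated without derivative bounds in [7, Theorem 4.4(3)]. Theorem 5.1 below shows that this statement needs an additional hypothesis.

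Quantitative convergence results are available after semi-discretization [8] or the addition of viscosity [9]. For small viscosity, [9] also studies a Nash–Moser variant with smoothing. Nonconvergence caused by mismatched quadrature is exhibited in [10]. In our examples every step is exact and $v^*$ is smooth.

The construction exploits the loss of one derivative per iteration, which is discussed in [1, Section 2]. We turn a $C^m$-small change of $u_0$ into steep slopes of $v_m$, and these confine the trajectories of $u_{m+1}$ near those of $u_m$. One step obtains controllability by linearizing around a nonzero reference solution, an idea familiar from Coron's return method [11].

Section 2 reduces PI to an iteration on a rectangle. Section 3 freezes one step, and Section 4 freezes all steps from a given one onward. Section 5 contains examples, and Section 6 concludes. The proof of the main lemma is in the appendix.

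## 2. Rectifying the generalized Hamilton–Jacobi–Bellman equation

Let $l^*=f+gu^*$. Near a point of $\partial\Omega$ where $f$ and $g$ are independent, take as coordinates a first integral $t$ of $g$ and a first integral $y$ of $l^*$. With the appropriate sign of $t$,

$$
l^*=-\sigma\,\partial_t,\qquad g=\gamma\,\partial_y,\qquad \sigma>0,\quad\gamma\ne0.
$$

Thus $t$ increases backwards along trajectories, and $\partial_tv^*>0$ by (1.1). After a translation, the chart therefore contains a box $Q=[0,T]\times[-b,b]$ whose side $t=0$ lies in $\Omega$ and whose side $t=T$ is disjoint from $\operatorname{cl}(\Omega)$. The origin of the state space is not in $Q$. Put $\beta=\gamma^2/(2R\sigma)$ and extend it to a smooth positive function on $[0,T]\times\mathbb R$.

Let $\mathcal P$ consist of the smooth functions on $[0,T]\times\mathbb R$ that vanish for $|y|\ge b$ and for $t$ near $0$. Given $p_0\in\mathcal P$, define

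$$
\partial_te_s+\beta p_s\,\partial_ye_s=\tfrac12\beta p_s^2,\quad e_s(0,\cdot)=0,\qquad p_{s+1}=\partial_ye_s. \tag{2.1}
$$

We call a solution of $\dot Y=(\beta p_s)(t,Y)$ an *$s$-curve*. Along an $s$-curve,

$$
e_s(t',Y(t'))=\int_0^{t'}\tfrac12(\beta p_s^2)(t,Y(t))\,dt. \tag{2.2}
$$

Differentiating (2.1) gives

$$
\partial_tp_{s+1}+\partial_y(\beta p_sp_{s+1})=\partial_y\big(\tfrac12\beta p_s^2\big). \tag{2.3}
$$

By (2.2), if $p_0$ vanishes on a rectangle $[0,t']\times I$, then so do all $p_s$ and $e_s$.

**Lemma 2.1.** *Let $p_0\in\mathcal P$.*

1. *All $p_s$ and $e_s$ belong to $\mathcal P$, and $0\le e_{s+1}\le e_s$. If $p_0\not\equiv0$ on $\{t\le t'\}$, then $e_s\not\equiv0$ there for every $s$.*
2. *For $s\le k$, the maps $p_0\mapsto p_s$ and $p_0\mapsto e_s$ are continuous on $\mathcal P$ from the $C^k$ norm to the supremum norm.*

*Proof.* **Part (1).** Smoothness, the supports and nonnegativity follow from (2.2). Monotonicity follows from

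$$
(\partial_t+\beta p_{s+1}\partial_y)(e_s-e_{s+1})=\tfrac12\beta(p_{s+1}-p_s)^2 .
$$

Suppose that $e_s=0$ on $\{t\le t'\}$. Then $p_s=0$ there by (2.1). If $s\ge1$, then $e_{s-1}$ is independent of $y$ there, and hence zero. Descending in $s$ gives $p_0=0$ on $\{t\le t'\}$.

**Part (2).** Let a sequence of functions $p_s$ converge uniformly, together with $r$ derivatives in $y$, to a smooth limit. By continuous dependence for ordinary differential equations, the flows converge in the same sense. By (2.2) so do the functions $e_s$. If $r\ge1$, the functions $p_{s+1}$ therefore converge with $r-1$ derivatives. Induction proves the claim. ∎

We return to the state space by setting

$$
u_s=u^*-\frac{\gamma}{2R}\,p_s,\qquad v_s=v^*+e_s\qquad\text{on }\operatorname{cl}(\Omega), \tag{2.4}
$$

where the correction terms are zero outside $Q$. These functions are smooth because the side $t=T$ does not meet $\operatorname{cl}(\Omega)$.

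Let $\mathcal A$ be the set of feedbacks $u_0$ obtained from those $p_0\in\mathcal P$ whose support lies in $\Omega$. It contains $u^*+C_c^\infty(\Omega\cap\operatorname{int}Q)$. On $\mathcal A$, the $C^k$ distances measured in terms of $u_0$ and of $p_0$ are equivalent.

**Lemma 2.2.** *Suppose that Assumption 1.1 holds, and let $u_0\in\mathcal A$.*

1. *The pair $(u_0,\Omega)$ is admissible, and the iterates of the domain-aware PI are the restrictions of (2.4) to $\Omega_{s-1}$.*
2. *With $d_s=\sum_{j<s}\|e_j-e_{j+1}\|_\infty$, we have $\Omega_s\supset\{x\in\Omega\mid v_s(x)<c-d_s\}$.*

*Proof.* **Part (1).** By (1.1), the GHJB equation for $v^*+e$ and the feedback $u^*+\omega$ reads

$$
-\sigma\partial_te+\gamma\omega\,\partial_ye+R\omega^2=0 .
$$

Substituting (2.4) shows that (2.1) implies (1.2) on all of $\Omega$.

Near $\partial\Omega$ we have $u_0=u^*$, so $v^*$ decreases along the closed loop there. Hence every trajectory stays in a compact subset of $\Omega$. It converges to $0$ because $v_0$ is a strict Lyapunov function. We also have $u_0=u^*$ near $0$. The second-order terms of (1.1) give a strict Lyapunov inequality for $Dl^*(0)$, and thus local exponential stability. The uniqueness result from [1] recalled in Section 1 now identifies the iterates.

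**Part (2).** Let $c'<c-d_s$. The compact set $\{x\in\operatorname{cl}(\Omega)\mid v_s\le c'\}$ lies in $\Omega$ because $v_s\ge v^*$. For $s\ge1$, its points satisfy $v_{s-1}<c-d_{s-1}$, so it lies in $\Omega_{s-1}$ by induction. The claim follows from (1.3). ∎

For $u_0\in\mathcal A$ we henceforth regard $v_s$ and $v_\infty=\lim_sv_s$ as functions on $\operatorname{cl}(\Omega)$, through (2.4).

## 3. Freezing a single iteration

An $m$-curve along which $p_{m+1}-p_m$ has a fixed sign can be crossed by $(m+1)$-curves in one direction only. The next lemma produces any finite number of such barriers by a $C^m$-small perturbation. Hats and bars distinguish the iterations started from $\hat p_0$ and $\bar p_0$.

**Lemma 3.1.** *Let $m\in\mathbb N_0$, $\varepsilon>0$ and $0<t_0<t_1<t_2<T$. Let $\hat p_0\in\mathcal P$ vanish for $t\le t_2$, and let $I_1,\dots,I_n\subset(-b,b)$ be disjoint open intervals. Then there is $p_0\in\mathcal P$ with the following properties.*

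1. *The difference $p_0-\hat p_0$ is supported in $\{t_0\le t\le t_2\}$, and $\|p_0-\hat p_0\|_{C^m}<\varepsilon$.*
2. *For each $j$ there is an $m$-curve $Y_j$ with $Y_j(t_1)\in I_j$ and*
$$
(-1)^j\,(p_{m+1}-p_m)(t,Y_j(t))>0\qquad\text{for all }t\in[t_1,T].
$$

*Proof.* See Appendix A. ∎

Closely spaced barriers force the new trajectories to follow the old ones. Convexity of the cost then prevents any substantial improvement.

**Theorem 3.2.** *Let $m\in\mathbb N_0$, $\varepsilon>0$ and $0<t_0<t_2<T$, and let $\hat p_0\in\mathcal P$ vanish for $t\le t_2$. Then there is $p_0\in\mathcal P$, differing from $\hat p_0$ only for $t_0\le t\le t_2$, such that*

$$
\|p_0-\hat p_0\|_{C^m}<\varepsilon\qquad\text{and}\qquad\|e_m-e_{m+1}\|_\infty<\varepsilon .
$$

*Proof.* Fix $t_1\in(t_0,t_2)$. Divide $(-b,b)$ into $n$ consecutive intervals of equal length, and apply Lemma 3.1 with tolerance $1/n$. Below, $o(1)$ refers to $n\to\infty$ and is uniform on $Q$. By Lemma 2.1,

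$$
\|p_m-\hat p_m\|_\infty+\|e_m-\hat e_m\|_\infty=o(1). \tag{3.1}
$$

Since $e_{m+1}\le e_m$, it suffices to prove $e_{m+1}\ge\hat e_m-o(1)$. This is clear where $\hat e_m=0$. We therefore fix $(t',y')$ with $t'>t_1$ and $|y'|<b$.

Among the curves $Y_j$ with $j$ even and the line $y=b$, let $Y^+$ be the lowest one passing strictly above $(t',y')$. Among those with $j$ odd and the line $y=-b$, let $Y^-$ be the highest one passing strictly below it. All of these are $m$-curves, so they do not cross. Hence $Y^+(t_1)-Y^-(t_1)=O(1/n)$.

Let $Z$ be the $(m+1)$-curve through $(t',y')$. We claim that

$$
Y^-<Z<Y^+\qquad\text{on }[t_1,t'].
$$

The curve $Z$ cannot meet the invariant lines $y=\pm b$. Suppose that it meets $Y^+=Y_j$, and consider the last such time before $t'$. At that time $\dot Z-\dot Y^+=\beta(p_{m+1}-p_m)>0$. This contradicts $Z<Y^+$ at all later times. The argument for $Y^-$ is symmetric.

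Let $W$ be the $m$-curve of the hatted iteration through $(t',y')$. Apply Gronwall's inequality with (3.1) and the Lipschitz constant of $\beta\hat p_m$, which does not depend on $n$. Forwards from $t_1$ it gives $Y^+-Y^-=o(1)$. Backwards from $t'$ it then gives $Y^\pm-W=o(1)$. Thus $Z-W=o(1)$ on $[t_1,t']$.

Put $P(t)=\hat p_m(t,W(t))$. Then $P(t_1)=0$, and $P$ and $\dot P$ are bounded independently of $n,t',y'$. By (2.2) and the inequality $\frac12p^2\ge Pp-\frac12P^2$,

$$
e_{m+1}(t',y')\ge\int_{t_1}^{t'}\big[P\dot Z-\tfrac12\beta(t,Z)P^2\big]dt,\qquad 
\hat e_m(t',y')=\int_{t_1}^{t'}\big[P\dot W-\tfrac12\beta(t,W)P^2\big]dt .
$$

Subtracting and integrating by parts yields

$$
(e_{m+1}-\hat e_m)(t',y')\ge-\int_{t_1}^{t'}\Big[\dot P\,(Z-W)+\tfrac12\big(\beta(t,Z)-\beta(t,W)\big)P^2\Big]dt=o(1).\qquad∎
$$

## 4. Convergence of the policy iteration to a suboptimal limit

The perturbation that freezes step $m+1$ is small in $C^{m+1}$. By Lemma 2.1, this is exactly what is needed to keep step $m$ frozen. Theorem 3.2 can therefore be applied to all steps in succession.

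**Theorem 4.1.** *Suppose that Assumption 1.1 holds. Let $\hat u_0\in\mathcal A$ generate the VFs $\hat v_s$. Let $k\in\mathbb N_0$ and $\varepsilon>0$, and let $(\varepsilon_s)_{s\ge k}$ be any positive sequence. Then there is $u_0\in\mathcal A$ with $\|u_0-\hat u_0\|_{C^k}<\varepsilon$ for which the following statements hold.*

1. *$\|v_s-v_{s+1}\|_\infty<\varepsilon_s$ for all $s\ge k$.*
2. *The sequence $(v_s)$ converges uniformly on $\operatorname{cl}(\Omega)$, and $\|v_s-\hat v_{\min\{s,k\}}\|_\infty\le\varepsilon$ for all $s$.*
3. *$\Omega_\infty\supset\{x\in\Omega\mid v^*(x)<c-(k+1)\|\hat v_0-v^*\|_\infty-\varepsilon\}$.*

*Proof.* Put $\varepsilon'=\varepsilon/(k+2)$. We may assume $\sum_s\varepsilon_s<\varepsilon'$. Choose $t_*\in(0,T)$ such that $[0,t_*]\times[-b,b]\subset\Omega$ and $\hat p_0=0$ for $t\le t_*$. Set $T_m=\frac12t_*(1+2^{-m})$.

**Part (1).** We construct functions $p^{(m)}\in\mathcal P$ that vanish for $t\le T_m$, together with closed balls

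$$
\mathcal B_m=\{p_0\in\mathcal P\mid\|p_0-p^{(m)}\|_{C^m}\le r_m\},\qquad m\ge k .
$$

Start with $p^{(k)}=\hat p_0$. By Lemma 2.1 we can choose $r_k>0$ so that, throughout $\mathcal B_k$,

$$
\|u_0-\hat u_0\|_{C^k}<\varepsilon,\qquad \|e_s-\hat e_s\|_\infty<\varepsilon'\quad(s\le k). \tag{4.1}
$$

Given $\mathcal B_m$, Theorem 3.2 provides $p^{(m+1)}$, differing from $p^{(m)}$ only for $T_{m+1}\le t\le T_m$, such that $\|p^{(m+1)}-p^{(m)}\|_{C^m}\le r_m/2$ and its iterates satisfy

$$
\|e_m-e_{m+1}\|_\infty<\varepsilon_m. \tag{4.2}
$$

By Lemma 2.1 there is $r_{m+1}\in(0,r_m/2]$ such that (4.2) holds throughout $\mathcal B_{m+1}$. Then $\mathcal B_{m+1}\subset\mathcal B_m$.

The sequence $p^{(m)}$ is Cauchy in every $C^j$. Its limit $p_0$ vanishes for $t\le t_*/2$, equals $\hat p_0$ for $t\ge t_*$, and lies in every $\mathcal B_m$. It therefore defines a feedback $u_0\in\mathcal A$ satisfying (4.1), and (4.2) for all $m\ge k$.

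**Part (2).** Combine (4.1) with the sum of the bounds (4.2).

**Part (3).** The proof of Lemma 2.2, Part (2), uses only values on $\operatorname{cl}(\Omega)$, so the norms in $d_s$ may be taken over that set. For $j<k$ we have $0\le v_j-v_{j+1}\le v_0-v^*$. Consequently,

$$
v_s+d_s\le v^*+(k+1)\|v_0-v^*\|_\infty+\varepsilon'\le v^*+(k+1)\|\hat v_0-v^*\|_\infty+\varepsilon
$$

for all $s$, which proves the inclusion. ∎

We can now answer the two questions from the introduction.

**Theorem 4.2.** *Suppose that Assumption 1.1 holds, and let $k\in\mathbb N_0$.*

1. *Let $c'<c$ and $\varepsilon>0$, and let $(\varepsilon_s)_{s\ge0}$ be any positive sequence. There are $c^*\in(c',c)$ and $u_0\in\mathcal A$ with $\|u_0-u^*\|_{C^k}<\varepsilon$ such that*
$$
\Omega^*:=\{x\in\Omega\mid v^*(x)<c^*\}\subset\Omega_\infty,\qquad \|v_s-v_{s+1}\|_\infty<\varepsilon_s\quad\text{for all }s\ge0,
$$
*and $v_s$ converges uniformly to a continuous function $v_\infty$ with $v_\infty>v^*$ on a nonempty open subset of $\Omega^*$.*

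2. *For every $\hat u_0\in\mathcal A$ and $x\in\Omega$,*
$$
\lim_{\varepsilon\downarrow0}\ \sup\big\{v_\infty(x)\ \big|\ u_0\in\mathcal A,\ \|u_0-\hat u_0\|_{C^k}<\varepsilon\big\}=\hat v_k(x).
$$

*Proof.* **Part (1).** Choose a rectangle $[0,t_*]\times[-b,b]\subset\Omega$, and then $c^*\in(c',c)$ such that $\Omega^*$ contains it. Take $\hat p_0\ne0$ supported in this rectangle. By Lemma 2.1, after multiplying it by a small constant we have

$$
\|\hat u_0-u^*\|_{C^k}<\varepsilon,\qquad(k+1)\|\hat e_0\|_\infty<c-c^*,\qquad\|\hat e_0\|_\infty<\min_{s\le k}\varepsilon_s .
$$

The same lemma shows that $\hat v_k>v^*$ at some point of the rectangle. Now apply Theorem 4.1 with a sufficiently small tolerance. The residuals with $s<k$ are bounded by $\|v_0-v^*\|_\infty$, and the other assertions follow directly.

**Part (2).** The upper bound follows from $v_\infty\le v_k$ and Lemma 2.1, Part (2). The lower bound follows from Theorem 4.1, Part (2). ∎

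The set $\Omega^*$ in Part (1) is a domain and is forward-invariant under $u^*$. Thus every hypothesis of [1, Theorem 4.4] other than (1.4) holds, and its conclusion fails. With $\varepsilon_s=2^{-2^s}$, the residuals decay doubly exponentially, as one expects from a successful Newton iteration.

## 5. Examples

Suppose that $f,g,h$ are real analytic and satisfy the conditions on the data in Assumption 1.1. Suppose also that $(Df(0),g(0))$ is stabilizable and $g(0)\ne0$. By Lukes' theorem [12], the HJB equation has a positive-definite analytic solution near $0$, with positive-definite Hessian, whose feedback is stabilizing. This solution equals $v^*$ near $0$ by the verification argument, since leaving a fixed neighborhood of $0$ has a cost bounded away from zero.

The linear function $x\mapsto\det(Df(0)x,g(0))$ is nonzero, since otherwise $0$ would be an uncontrollable eigenvalue. Hence Assumption 1.1 holds for every sufficiently small $c$. In particular, Theorems 4.1 and 4.2 apply to the Van der Pol problem of [1, Section 5] on small sublevel sets. For linear-quadratic problems with these properties they apply for every $c>0$.

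The next example shows that the phenomenon requires no boundary and that the error need not be small.

**Theorem 5.1.** *Let $f(x)=(-x_1,0)^\top$, $g=(0,1)^\top$, $h(x)=2x_1^2+x_2^2$ and $R=1$, so that $v^*(x)=\|x\|^2$ and $u^*(x)=-x_2$. For every $L>0$ and every positive sequence $(\varepsilon_s)$, there is a feedback $u_0\in u^*+C_c^\infty(\mathbb R^2)$ for which PI on $\mathbb R^2$ has the following properties.*

1. *Every $u_s$ is smooth and admissible on $\mathbb R^2$.*
2. *The VFs converge uniformly on $\mathbb R^2$, and $\sup_{\mathbb R^2}|v_s-v_{s+1}|<\varepsilon_s$ for all $s\ge0$.*
3. *$v_\infty(1,0)>L$, whereas $v^*(1,0)=1$.*

*Proof.* For $x_1>0$ put $t=1-1/(4x_1^2)$ and $y=x_2/x_1$. Then $\sigma=1/(2x_1^2)$, $\gamma=1/x_1$ and $\beta=1$. Take $T=b=1$. The set $\{x_1\ge\frac12,\ |x_2|\le x_1\}$ corresponds to $Q\setminus\{t=1\}$, and the state $(1,0)$ corresponds to $(t,y)=(\frac34,0)$.

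For any $p_0\in\mathcal P$, formula (2.4) defines smooth solutions of (1.2) on $\mathbb R^2$. Each $v_s\ge\|x\|^2$ is a radially unbounded strict Lyapunov function for $u_s$, and $u_s=u^*$ near $0$. This proves Part (1).

Choose $Y\in C_c^\infty((0,\frac34))$ with $|Y|\le\frac12$ and $\frac12\int\dot Y^2>L+1$. Let $\hat p_0=\chi(y)\dot Y(t)$, where $\chi\in C_c^\infty((-1,1))$ equals $1$ on $[-\frac12,\frac12]$. Then $Y$ is a $0$-curve, so $\hat e_0(\frac34,0)>L+1$.

The construction in Theorem 4.1 concerns only the iteration (2.1), and it changes $\hat p_0$ only for small $t$. Apply it with $k=0$ and $\varepsilon=1$. Then (4.1) and (4.2) give Parts (2) and (3). ∎

Appending states with $dx_j/d\tau=-x_j$ and cost $2x_j^2$ gives the same example in every dimension $N\ge2$, with $u_0$ depending only on $(x_1,x_2)$.

## 6. Conclusion and outlook

Under Assumption 1.1, noncollapsing domains and arbitrarily fast uniform convergence do not imply that the limit of PI is optimal, or that it solves the HJB equation. A hypothesis such as (1.4) is needed to identify the limit even when that limit is known to be continuous. Within the class $\mathcal A$, closeness of the initial feedback in $C^k$ secures exactly the progress of $k$ iterations.

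The initial feedbacks are specially constructed and are not analytic. We make no claim that their behavior is typical. We also obtain no bound on $\nabla v_s$ that is uniform in $s$. Whether the gradient bound in (1.4) suffices without the Hessian bound is therefore not decided here.

## References

[1] T. Ehring, B. Azmi, B. Haasdonk. On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems. arXiv:2507.09994, 2025.

[2] G. N. Saridis, C.-S. G. Lee. An approximation theory of optimal control for trainable manipulators. *IEEE Trans. Syst. Man Cybern.* 9:152–159, 1979.

[3] R. W. Beard, G. N. Saridis, J. T. Wen. Galerkin approximations of the generalized Hamilton–Jacobi–Bellman equation. *Automatica* 33:2159–2177, 1997.

[4] D. Kleinman. On an iterative technique for Riccati equation computations. *IEEE Trans. Automat. Control* 13:114–115, 1968.

[5] M. L. Puterman, S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.* 4:60–69, 1979.

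[6] S. Kundu, K. Kunisch. Policy iteration for Hamilton–Jacobi–Bellman equations with control constraints. arXiv:2004.03558, 2020.

[7] Y. Meng, R. Zhou, A. Mukherjee, M. Fitzsimmons, C. Song, J. Liu. Physics-informed neural network policy iteration: algorithms, convergence, and verification. arXiv:2402.10119, 2024.

[8] W. Tang, H. V. Tran, Y. P. Zhang. Policy iteration for the deterministic control problems – a viscosity approach. arXiv:2301.00419, 2023.

[9] D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, Y. P. Zhang. Newton's method and policy iterations for viscous Hamilton–Jacobi equations. arXiv:2611.15678, 2026.

[10] T. Hall, I. Smears, E. Süli, H. Wells. The effect of quadrature on the convergence of policy iteration for Hamilton–Jacobi–Bellman equations. arXiv:2606.24806, 2026.

[11] J.-M. Coron. *Control and Nonlinearity.* American Mathematical Society, 2007.

[12] D. L. Lukes. Optimal regulation of nonlinear dynamical systems. *SIAM J. Control* 7:75–100, 1969.

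## A. Proofs

A narrow perturbation of $p_s$ travels along an $(s-1)$-curve. While this curve is also an $s$-curve, the derivative of the perturbation accumulates in $p_{s+1}$. We first construct a background on which this happens for one index after another. The same events are then repeated in reverse order, so that the perturbations of $p_1,\dots,p_m$ nearly cancel while a large value of $p_{m+1}$ remains.

### A.1 An auxiliary lemma

Fix $m$ and $t_0<t_1<t_2$ as in Lemma 3.1, and put $n_s=m+1-s$. In $(t_0,t_1]$ fix disjoint closed intervals of positive length, called *slots*, in the order

$$
J_0,\ J_1,\ \dots,\ J_m,\ J'_{m-1},\ \dots,\ J'_0,
$$

with the last one ending at $t_1$. We say that $J_i$ and $J_i'$ have *type* $i$, and we write $S_i$ for the union of the slots of type $i$.

**Lemma A.1.** *Let $I\subset(-b,b)$ be an open interval, and translate $y$ so that $0\in I$. There are functions $\bar p_0\in\mathcal P$, arbitrarily small in $C^m$ and compactly supported in $[t_0,t_2]\times I$, with the following properties. Here $\pi_s(t)=\bar p_s(t,0)$, $X_0=0$, and $X_{s+1}$ is the $s$-curve through $(t_0,0)$.*

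1. *On $S_i$ we have $\pi_0=\dots=\pi_i=0$ and $X_0=\dots=X_{i+1}=0$, while $\pi_{i+1}$ has no zero. The sign of $\pi_{m+1}$ on $J_m$ can be prescribed.*

2. *Put $A_s=\partial_y(\beta\bar p_s)(t,X_{s+1})$ and $K_s=-\mathbf 1_{S_s}\,\beta(t,0)\,\pi_{s+1}$. There is $\xi_0\in C_c^\infty(\operatorname{int}S_0)$ such that the solutions of*
$$
\dot\xi_{s+1}+n_sA_s\,\xi_{s+1}=K_s\,\xi_s,\qquad\xi_{s+1}(t_0)=0\qquad(0\le s<m) \tag{A.1}
$$
*satisfy $\xi_1(t_1)=\dots=\xi_m(t_1)=0$ and $\int_{J_m}\beta(t,0)\,\xi_m\,dt=-1$.*

3. *For $1\le s\le m$, each $s$-curve meets $X_s$ only for a null set of times in*
$$
B_s=[\min J_0,t_1]\setminus\textstyle\bigcup_{i\ge s}S_i .
$$

*Proof.* A change of the time variable multiplies $\beta$ by a function of $t$ and preserves the assertions. We may thus assume $t_0=0$ and $\beta(t,0)=1$. For $0\le t\le t_1$ we use the ansatz

$$
\bar p_0(t,y)=\chi(y)\big(a_0(t)y+\pi_0(t)\big),\qquad a_0(t)=\theta e^{-1/t}.
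$$

Here $\chi\in C_c^\infty(I)$ equals $1$ near $0$, and $\theta>0$ is small and fixed. The function $\pi_0$ will be arbitrarily small in $C^m$ and will vanish near $0$ and on the last slot. After $t_1$ we keep $\pi_0=0$ and cut $\bar p_0$ off before $t_2$.

**Step 1: A controllable linearization.** If $\pi_0=0$, then all $\pi_s$ and $X_s$ vanish. By (2.3), the slopes $a_s=\partial_y\bar p_s(t,0)$ of this reference solution satisfy

$$
\dot a_{s+1}=a_s^2-2a_sa_{s+1},\qquad a_{s+1}(0)=0 .
$$

They are analytic for $t>0$. Their differences $\alpha_s=a_s-a_{s+1}$ satisfy

$$
\dot\alpha_s+2a_s\alpha_s=\dot a_s+a_s^2,\qquad\alpha_s(0)=0 .
$$

The right-hand side is positive for $s=0$ and $t>0$, and it equals $\alpha_{s-1}^2$ for $s\ge1$. Hence $\alpha_s>0$ for $t>0$.

Linearizing (2.3) on $y=0$ and the equations of the curves with respect to $\pi_0$ gives

$$
\dot\pi_{s+1}=-a_s\pi_{s+1}+\alpha_s\pi_s,\qquad\dot X_{s+1}=a_sX_{s+1}+\pi_s\qquad(0\le s\le m). \tag{A.2}
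$$

We claim that (A.2) is controllable on every open subinterval of $(0,t_1)$, with smooth compactly supported inputs $\pi_0$. The adjoint system is

$$
\dot\zeta_s=-a_{s-1}\zeta_s,\qquad\dot\phi_s=a_{s-1}\phi_s-\lambda_s\qquad(1\le s\le m+1),
$$

where $\lambda_s=\alpha_s\phi_{s+1}+\zeta_{s+1}$ for $0\le s\le m$ and $\lambda_{m+1}=0$. Indeed,

$$
\frac{d}{dt}\sum_{s=1}^{m+1}(\phi_s\pi_s+\zeta_sX_s)=\lambda_0\pi_0 .
$$

If controllability failed, a nonzero adjoint solution would have $\lambda_0=0$ on the subinterval. By analyticity and continuity, $\lambda_0=0$ on $[0,t_1]$. Since $\alpha_0(0)=0$, this gives $\zeta_1(0)=0$, and so $\zeta_1\equiv0$. Then $\phi_1\equiv0$ and $\lambda_1\equiv0$. Repeating the argument shows that the whole adjoint solution vanishes, a contradiction.

**Step 2: Proof of Part (1).** Consider the Hamiltonian system

$$
\dot X=\beta(t,X)P,\qquad\dot P=-\tfrac12\partial_y\beta(t,X)P^2. \tag{A.3}
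$$

Along its solutions, $\pi=P-a_0X$ and $\dot\pi$ are smooth functions of $(t,X,P)$. Their Jacobian with respect to $(X,P)$ at $(0,0)$ equals $\dot a_0+a_0^2>0$. For $t\in[\frac12\min J_0,t_1]$, they are therefore coordinates near $X=P=0$. In these coordinates (A.3) becomes $\ddot\pi=G(t,\pi,\dot\pi)$, with $G$ smooth and $G(t,0,0)=0$. We generate $\pi_0$ by

$$
\ddot\pi_0=G(t,\pi_0,\dot\pi_0)+\psi,\qquad\pi_0=0\quad\text{for }t\le\tfrac12\min J_0. \tag{A.4}
$$

Call the components of $(\frac12\min J_0,t_1)\setminus\bigcup_iS_i$ *gaps*. Each slot is preceded by one gap. We take $\psi=0$ outside the gaps. On a gap $(t',t'')$ we take $\psi$ to be a polynomial multiplied by $\exp\big(-1/((t-t')(t''-t))\big)$. Such functions are dense in $L^1(t',t'')$.

Let $\mathbf z=(\pi_0,\dot\pi_0,\pi_1,\dots,\pi_{m+1},X_1,\dots,X_{m+1})$. Its linearization at $\psi=0$ obeys (A.2) and the linearization of (A.4). This system is controllable on each gap by Step 1, because any smooth $\pi_0$ with the correct initial data is produced by some forcing term. By density, each gap has a $(2m+4)$-dimensional space of permitted functions $\psi$ that is mapped bijectively onto the final states.

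Consider the nonlinear map from the direct sum of these spaces to the values of $\mathbf z$ at the left endpoints of all slots. It is smooth near $0$, and its derivative at $0$ is block triangular and invertible. By the inverse function theorem we can prescribe these values, provided they are small.

At the left endpoint of $J_i$ we prescribe $\pi_{i+1}=\kappa_i$ and set all other components of $\mathbf z$ to zero. We do the same for $J_i'$ with a parameter $\kappa_i'$. The resulting iteration depends smoothly on $(\kappa,\kappa')$ near $0$.

On every slot, $\pi_0=0$ by (A.4). Whenever $\pi_s=0$ on an interval, the axis $y=0$ is an $s$-curve there, and (2.3) gives

$$
\dot\pi_{s+1}=-\partial_y(\beta\bar p_s)(t,0)\,\pi_{s+1}. \tag{A.5}
$$

Part (1) follows by induction on $s$, as long as all parameters are nonzero.

**Step 3: Proof of Part (2).** Fix $\xi_0\ge0$ in $C_c^\infty(\operatorname{int}S_0)$, not identically zero on any slot of type $0$. For $1\le s\le m$, the equation for $\xi_s$ is homogeneous between $J_{s-1}$ and $J'_{s-1}$. On $S_s$, therefore, $\xi_s$ is a constant multiple of the positive function $\exp(-n_{s-1}\int_0^tA_{s-1})$. By (A.5),

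$$
K_s=-\kappa_s\exp\Big(-\int_{\min J_s}^tA_s\Big)\quad\text{on }J_s,
$$

and the analogous formula holds on $J_s'$. Variation of constants shows that $\xi_{s+1}(t_1)=0$ whenever

$$
\kappa_sM_s+\kappa_s'M_s'=0\qquad(0\le s<m),
$$

where $M_s$ and $M_s'$ are positive smooth functions of $(\kappa,\kappa')$ near $0$. The implicit function theorem solves this system for $\kappa'=\kappa'(\kappa)$, with $\kappa'(0)=0$.

Choose all $\kappa_s$ small and nonzero, with the desired sign of $\kappa_m$. Then all $\kappa_s'$ are nonzero too. Since $K_s$ has a fixed sign on $J_s$, induction shows that $\xi_s$ has a fixed sign on $J_s$ and does not vanish identically there. Hence $\int_{J_m}\xi_m\ne0$. Multiplying $\xi_0$ by a constant gives the required normalization.

**Step 4: Proof of Part (3).** Suppose that an $s$-curve meets $X=X_s$ on a subset of $B_s$ of positive measure. Then they agree on a nonempty perfect set $E$, contained either in one gap between two slots or in one slot of type $i<s$. An identity between smooth functions that holds on a perfect set may be differentiated on that set. Thus

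$$
P:=\bar p_{s-1}(t,X)=\bar p_s(t,X)\qquad\text{on }E .
$$

With $r_j=\bar p_j-\bar p_{j-1}$, equation (2.3) reads $\partial_t\bar p_j+\partial_y(\frac12\beta\bar p_j^2)=\partial_y(\frac12\beta r_j^2)$. Consequently, if $j\ge1$ and $\bar p_j(t,X)=P$ on $E$, then

$$
\dot P+\tfrac12\partial_y\beta\,P^2=r_j\big(\beta\,\partial_yr_j+\tfrac12\partial_y\beta\,r_j\big)\qquad\text{at }(t,X(t)),\ t\in E. \tag{A.6}
$$

For small parameters the last bracket is close to $-\alpha_{j-1}$, so it has no zero on $[\min J_0,t_1]$.

Taking $j=s$ shows that the left-hand side of (A.6) vanishes on $E$. Taking $j=s-1,\dots,1$ in turn then gives

$$
\bar p_0(t,X)=\dots=\bar p_s(t,X)=P\qquad\text{on }E .
$$

Hence $(X,P)$ satisfies (A.3) on $E$, and $\pi_0=P-a_0X$ there. Differentiating twice and comparing with (A.4) yields $\psi=0$ on $E$.

If $E$ lies in a gap, the polynomial defining $\psi$ on that gap must vanish identically. By (A.4) and (A.5), the pattern of zeros in Part (1) then persists from the preceding slot to the next one. This is impossible, because consecutive slots have different types.

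If $E$ lies in a slot of type $i<s$, then $\pi_0=\dot\pi_0=0$ forces $X=P=0$ on $E$. This gives $\pi_{i+1}=P=0$, contradicting Part (1). ∎

### A.2 Proof of Lemma 3.1

Apply Lemma A.1 in each $I_j$, with the sign $(-1)^j$. From now on, $\bar p_0$ denotes the sum of $\hat p_0$ and these $n$ functions. We arrange that $\|\bar p_0-\hat p_0\|_{C^m}<\varepsilon/2$ and keep this background fixed. For $t\le t_1$ the intervals $I_j$ do not interact. For such times we describe one of them, translated as in Lemma A.1.

Let $\chi\in C_c^\infty((-1,1))$ equal $1$ near $0$. For $\delta\in(0,1)$ put

$$
F(z)=\frac{z^{m+1}}{(m+1)!}\,\chi(|z|^\delta).
$$

This function is smooth and supported in $[-1,1]$. Each application of $z\partial_z$ to $\chi(|z|^\delta)$ produces a factor $\delta$, so

$$
|zF^{(m+2)}(z)|=\frac1{(m+1)!}\Big|\prod_{i=0}^{m+1}(z\partial_z+i)\,\chi(|z|^\delta)\Big|\le C\delta. \tag{A.7}
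$$

In each interval we perturb the background to

$$
p_0=\bar p_0+\Lambda\,w^{m+1}\xi_0(t)\,F(y/w).
$$

We will choose first $\Lambda$ large, then $\delta$ small, and finally $w$ small. The perturbation tends to zero in $C^m$ as $w\to0$, which proves Part (1). Constants denoted by $C$ are independent of $\Lambda,\delta,w$.

Write $p_s=\bar p_s+w^{n_s}q_s$ for $s\le m$, and set

$$
D=w\partial_y,\qquad|q|_r=\max_{j\le r}\,\sup_y|D^jq| .
$$

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $w\to0$ with $\Lambda,\delta$ fixed. For functions of $(t,y)$ they are understood in every norm $|\cdot|_r$, uniformly in $t$.

**Step 1: Linearization.** If $\partial_tq+\partial_y(Vq)=H$, then along any curve $\dot Y=V$,

$$
\frac d{dt}D^jq=D^jH-\sum_{i=0}^j\binom{j+1}{i+1}(D^i\partial_yV)\,D^{j-i}q. \tag{A.8}
$$

By Gronwall's inequality, $\max_{j\le r}|D^jq|$ along the curve is bounded by a constant times the sum of its initial value and $\int\max_{j\le r}|D^jH(t,Y)|\,dt$. The constant depends only on $r$, $T$ and $\sup_t|\partial_yV|_r$.

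Subtracting the two versions of (2.3) gives, for $s<m$,

$$
\partial_tq_{s+1}+\partial_y(\beta p_sq_{s+1})=D\Big[\beta(\bar p_s-\bar p_{s+1})q_s+\tfrac12w^{n_s}\beta q_s^2\Big].
$$

If $q_s=O(1)$, then the right-hand side and $\partial_y(\beta p_s)$ are $O(1)$. By (A.8) and induction, $q_s=O(1)$ for all $s\le m$. Since $n_s\ge2$ for $s<m$, it follows that on $[0,T]$

$$
\partial_tq_{s+1}+\partial_y(\beta\bar p_sq_{s+1})=D\big[\beta(\bar p_s-\bar p_{s+1})q_s\big]+O(w). \tag{A.9}
$$

**Step 2: Profiles for $t\le t_1$.** Let $\Phi_0=\Lambda\xi_0(t)F(z)$, and define $\Phi_1,\dots,\Phi_m$ by

$$
\partial_t\Phi_{s+1}+A_s\,\partial_z(z\Phi_{s+1})=K_s\,\partial_z\Phi_s,\qquad\Phi_{s+1}(t_0,\cdot)=0. \tag{A.10}
$$

The flow of (A.10) consists of dilations. Hence $\Phi_s$ is smooth in $z$ and supported in $|z|\le C$. Comparison with (A.1) gives

$$
\Phi_s(t,z)=\Lambda\,\xi_s(t)\,\frac{z^{n_s}}{n_s!}\qquad\text{for }z\text{ near }0. \tag{A.11}
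$$

We claim that

$$
q_s=\tilde q_s+o(1)\quad\text{for }t\le t_1,\qquad\text{where }\ \tilde q_s=\Phi_s\Big(t,\frac{y-X_s(t)}w\Big). \tag{A.12}
$$

This is exact for $s=0$. Assume it for some $s<m$. Taylor expansion of $\beta\bar p_s$ about the $s$-curve $X_{s+1}$ gives

$$
\partial_t\tilde q_{s+1}+\partial_y(\beta\bar p_s\tilde q_{s+1})=K_s\,(\partial_z\Phi_s)\Big(t,\frac{y-X_{s+1}}w\Big)+O(w).
$$

The right-hand side of (A.9) equals

$$
\big[\beta(\bar p_s-\bar p_{s+1})\big](t,X_s)\,D\tilde q_s+o(1).
$$

By Lemma A.1, Part (1), the leading terms of these two expressions agree on $S_s$, and both vanish on $S_i$ for $i>s$. Both also vanish before $J_0$ and, if $s=0$, outside $S_0$.

For $s\ge1$, their difference is therefore $O(1)$ and supported in $\{t\in B_s,\ |y-X_s|\le Cw\}$. For a background $s$-curve $Y$, consider the time spent in this set:

$$
\operatorname{meas}\{t\in B_s\mid|Y(t)-X_s(t)|\le Cw\}.
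$$

It is upper semicontinuous in the initial value of $Y$, which ranges over a compact interval. It decreases to $0$ as $w\downarrow0$ by Lemma A.1, Part (3). By Dini's theorem the convergence is uniform in $Y$. Applying (A.8) to $q_{s+1}-\tilde q_{s+1}$ now proves (A.12).

**Step 3: Estimates for $t\ge t_1$.** The functions $\Xi_s=\partial_z^{n_s}\Phi_s$ satisfy

$$
\partial_t\Xi_{s+1}+A_sz\,\partial_z\Xi_{s+1}+n_sA_s\,\Xi_{s+1}=K_s\,\Xi_s .
$$

By (A.1) and (A.7), the functions $\Lambda\xi_s(t)F^{(m+1)}(z)$ satisfy the same equations up to an error of at most $C\Lambda\delta$. The two families agree for $s=0$ and at $t=t_0$. Hence

$$
|\Xi_s-\Lambda\xi_sF^{(m+1)}|\le C\Lambda\delta .
$$

Since $\xi_s(t_1)=0$ and $\Phi_s$ is supported in $|z|\le C$, integration in $z$ gives $\|\Phi_s(t_1,\cdot)\|_{C^{n_s}}\le C\Lambda\delta$. This holds in each of the intervals $I_j$.

For $t\ge t_1$ we have $q_0=0$. Using (A.12) at $t_1$, and then (A.8) and (A.9), induction on $s$ yields

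$$
|q_s|_{n_s}\le C\Lambda\delta+o(1)\qquad\text{on }[t_1,T],\quad s\le m. \tag{A.13}
$$

**Step 4: The barrier.** Let $Y$ be the $m$-curve of the perturbed iteration through $(\min J_m,0)$. Since $p_m-\bar p_m=O(w)$, it converges uniformly to $X_{m+1}$. It remains in its interval $I_j$ up to time $t_1$. By (2.3), the function $P(t)=p_{m+1}(t,Y(t))$ solves

$$
\dot P=A\,(p_m-P)-\tfrac12\partial_y\beta\;p_m^2,\qquad P(t_0)=0, \tag{A.14}
$$

where all coefficients are evaluated on $Y$ and

$$
A=\partial_y(\beta p_m)=\partial_y(\beta\bar p_m)+\beta\,Dq_m+w\,\partial_y\beta\;q_m .
$$

We determine the limit of $A$ on $[t_0,t_1]$. Before $J_0$, we have $q_m=0$. For almost every later time outside $J_m$, Lemma A.1, Part (3), gives $X_{m+1}\ne X_m$. At these times $Dq_m(t,Y)\to0$ by (A.12).

On $J_m$, put $z=Y/w$. Then

$$
\dot z=w^{-1}(\beta\bar p_m)(t,wz)+\beta\,\Phi_m(t,z)+o(1),\qquad z(\min J_m)=0 .
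$$

Since $\bar p_m(t,0)=\Phi_m(t,0)=0$ there, Gronwall's inequality gives $z\to0$ uniformly on $J_m$. By (A.11) and (A.12), $Dq_m(t,Y)\to\Lambda\xi_m$. Altogether,

$$
A\to A_m+\Lambda\,\mathbf 1_{J_m}\,\beta(t,0)\,\xi_m
$$

boundedly and almost everywhere on $[t_0,t_1]$.

We can thus pass to the limit in (A.14). Outside $J_m$, the limiting equation is the one satisfied by $\bar p_{m+1}(t,X_{m+1})$. On $J_m$ it is homogeneous, and the additional term multiplies the solution by $\exp(-\Lambda\int_{J_m}\beta\xi_m)=e^\Lambda$. Therefore

$$
\lim_{w\to0}P(t_1)=\bar p_{m+1}\big(t_1,X_{m+1}(t_1)\big)+(e^\Lambda-1)\,\pi_{m+1}(\min J_m)\exp\Big(-\int_{\min J_m}^{t_1}A_m\Big). \tag{A.15}
$$

This limit does not depend on $\delta$. After multiplication by $(-1)^j$, it tends to $+\infty$ as $\Lambda\to\infty$.

Suppose that $w\le1$ and $|q_m|_1\le1$ on $[t_1,T]$. Then $|A|+|p_m|\le C$ there, and (A.14) gives $|\dot P|\le C(1+|P|)$. Hence there is a number $L$, depending only on the background, such that

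$$
(-1)^jP(t_1)>L\quad\Longrightarrow\quad(-1)^jP(t)>|p_m(t,Y(t))|\ \text{ for all }t\in[t_1,T].
$$

Choose $\Lambda$ so that $(-1)^j$ times the limit (A.15) exceeds $L$ for every $j$. Next choose $\delta$ so that $C\Lambda\delta<1$ in (A.13). For all sufficiently small $w$, we then have $|q_m|_1\le1$ on $[t_1,T]$ and $(-1)^jP(t_1)>L$ in every interval. The curves $Y$ obtained in this way satisfy Part (2) of Lemma 3.1. ∎
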